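\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tc}{\bar C}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}

\title{Learning base-stock levels by counting stockouts:\\ A short proof of regret bounds for inventory management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inventory control with lost sales, lead time $L$, and an unknown demand distribution that is seen only through sales. Agrawal and Jia proved that a learner can achieve regret $\tilde O((L+1)\sqrt T+D)$ against the best base-stock policy, where $D$ is the expected time for demand to reach one unit. We give a short, elementary proof of their theorem. Our learner lowers its order-up-to level slightly in every period and raises it at a stockout, ignoring stockouts within $L$ periods of the last raise. An induction on the sample path reduces its regret to that of online gradient descent on linear losses. The proof needs no Markov decision process, bias bound, convexity theorem or confidence intervals. It also gives the stronger bound $O(\sqrt{(L+1)T\log T})$, with no dependence on $D$, for every demand distribution with finite mean.
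\end{abstract}

\section{Introduction}

A retailer who runs out of stock loses a sale, and also loses the chance to see how large the sale would have been. If deliveries take $L$ periods, each ordering decision further depends on $L$ earlier orders still in transit. Optimal policies for this model are complicated even when the demand distribution is known. The usual benchmark is therefore the best \emph{base-stock policy}, which keeps the stock on hand plus the stock on order at a fixed level. Such policies become optimal as the penalty for lost sales grows \cite{HJMRb}.

Agrawal and Jia \cite{AJ} showed that this benchmark can be learned from sales data with regret of order $\sqrt T$ and only linear dependence on $L$. They view a base-stock policy as a Markov reward process and bound its bias by a delicate coupling. The bias bound gives confidence intervals for the long-run cost of a level. That cost is convex in the level \cite{JR}, so a convex bandit algorithm \cite{AFHKR} can search for the best one.

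Our starting point is that the long-run cost never has to be estimated. Up to a boundary term, the total cost of any policy is linear in its inventory positions and its total sales. The learner's sales can be compared directly with those of any base-stock policy, on every demand sequence, by counting stockouts spaced more than $L$ periods apart. This turns the problem into online linear optimization on an interval. The one remaining issue is that stock cannot be discarded when the learner lowers its level, and a Chernoff bound for the demands settles it.

\mypara{Organization.} The remainder of this section gives the model, the result and the related work. In \S\ref{sec:technical} we express costs through cumulative sales. The algorithm is in \S\ref{sec:algo}, its analysis in \S\ref{sec:reg}, and closing comments in \S\ref{sec:conc}. The whole proof is in \S\ref{sec:technical}--\S\ref{sec:reg} and uses no result from the inventory or learning literature.

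\subsection{Problem formulation}

We use the model of \cite{AJ}. The lead time is an integer $L\ge0$. The system starts empty: $\inv_1=0$ and $o_t=0$ for $t\le0$. In step $t=1,\dots,T$ the learner orders $o_t\ge0$. The order $o_{t-L}$ then arrives, making the on-hand stock $I_t=\inv_t+o_{t-L}$. A demand $d_t\ge0$ is drawn from an unknown distribution $F$, independently of the past. The learner sees only the sales $y_t=\min(I_t,d_t)$, and carries over $\inv_{t+1}=I_t-y_t$. The cost of the step is
\[
\tc_t=h(I_t-d_t)^++p(d_t-I_t)^+,
\]
where $h,p\ge0$ are known and not both zero. We take the mean $\mu$ of $F$ to be finite, so that expected costs are finite.

\mypara{Base-stock policies.} The base-stock policy with level $x$ orders $(x-\inv_t-\sum_{i=1}^Lo_{t-i})^+$ in step $t$. A superscript $x$ refers to this policy, started empty and facing the same demands as the learner. Its long-run average cost is
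\[
\lambda^x=\Ex\Big[\lim_{n\to\infty}\frac1n\sum_{t=1}^n\tc^x_t\Big].
\]
The proof of Lemma~\ref{lem:bench} shows that the limit exists.

\mypara{Regret against the best base-stock policy.} The learner is given $L$, $T$ and a range of levels $[0,U]$ with $U>0$. Its regret is
\[
\Reg(T)=\Ex\Big[\sum_{t=1}^T\tc_t\Big]-T\min_{x\in[0,U]}\lambda^x .
\]

\subsection{Main results}

Let $D=\Ex[\min\{n:d_1+\dots+d_n\ge1\}]$. The main theorem of \cite{AJ} is the following, where $\tilde O$ hides constants and logarithmic factors.

\begin{theorem}[Agrawal and Jia]\label{thm:AJ}
Suppose that $F(0)>0$ and $D<\infty$. For every $L\ge0$ there is an algorithm such that, with probability at least $1-1/T$,
\[
\Reg(T)\le\tilde O\big(D\max(h,p)U^2+(L+1)\max(h,p)U\sqrt T\big).
\]
\end{theorem}

We prove it in a stronger form. Put
\[
\ell=1+\ln(4T^3),\qquad R=\max(h,p)\,U\sqrt{(L+1)T\ell}.
\]

\begin{theorem}\label{thm:main}
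For every $F$ with finite mean and all $L\ge0$, $T\ge1$ and $U>0$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] With probability at least $1-\frac1{2T}$, we have $\sum_{t=1}^T(\tc_t-\tc^x_t)\le6R$ for all $x\in[0,U]$ simultaneously.
\item[(b)] $\Reg(T)\le9R$.
\end{enumerate}
\end{theorem}

Part (b) implies Theorem~\ref{thm:AJ}. It also replaces $L+1$ by $\sqrt{L+1}$, drops the conditions $F(0)>0$ and $D<\infty$, and removes the term in $D$. Agrawal and Jia conjectured that such a term might be unavoidable. In their model, where the system starts empty, it can be avoided.

\begin{remark}\label{rem:prob}
Since $\Reg(T)$ is an expectation, part (b) needs no probability qualifier. Part (a) is a high-probability bound on realized costs. One may also read Theorem~\ref{thm:AJ} as comparing the realized \emph{observable} cost with its best long-run value. Appendix~\ref{app} derives that version from (a).
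\end{remark}

\begin{remark}
Theorem~\ref{thm:AJ} asserts that an algorithm exists. Ours differs from the one in \cite{AJ}, but has the same inputs and observations. A change of algorithm is in fact needed to obtain the stated bound for all $U>0$, because the analysis in \cite{AJ} tacitly takes $U\ge1$.\footnote{It bounds the time to sell $U$ units by $DU$. Take $L=0$, $h=p=1$, $T\ge2$ and $U=1/T$, and let the demand be $1$ with probability $1/T$ and $0$ otherwise. Then $D=T$, and the stated bound is $\tilde O(T^{-1/2})$. The algorithm of \cite{AJ} begins by ordering $U/4$, and with probability at least $1/4$ no demand ever arrives. Its expected sales are at most $U$, so its regret against level $0$ is at least $1/16-1/T$.}
\end{remark}

\subsection{Comparison to related work}

The later approaches we know to bounds of this kind still estimate the costs of fixed levels. Zhang, Agrawal, Lobel, Sinclair and Yu \cite{ZALSY} avoid convexity by using the sales at one level to evaluate all lower levels. They discretize the levels, eliminate them in epochs, and rely on a bound on the bias. Amiri, Sinclair and Udenio \cite{ASU} use elimination for nonstationary demand, and keep both of the assumptions on $F$ in Theorem~\ref{thm:AJ}. Lyu, Zhang and Xin \cite{LZX} use upper confidence bounds for discrete demand.

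Our algorithm is closer to the earlier gradient methods. Huh, Janakiraman, Muckstadt and Rusmevichientong \cite{HJMRa} used the sample-path derivative with respect to the base-stock level to obtain regret $O(T^{2/3})$. Our stockout count is a form of their derivative. Zhang, Chao and Shi \cite{ZCS} obtained $O(\sqrt T)$, with a constant exponential in $L$. Both methods hold the level fixed over cycles. Li, Liang, Chen and Zhang \cite{LLCZ} study gradient descent with the same derivative by Markov chain methods.

For zero lead time, Huh and Rusmevichientong \cite{HR} introduced the idea of running gradient descent on a target level and paying separately for stock above the target. When $L=0$, our algorithm is an instance of this scheme in the form given by Pineci and Xu \cite{PX}. These analyses, like that of Hihat et al.~\cite{HGGB}, assume a quantitative lower bound on demand.

We borrow the pseudo-cost from \cite{AJ} and the gradient descent calculation from Zinkevich \cite{Z}. The flow balance in \S\ref{sec:technical} is standard for lost-sales models (see \cite{JR,HJMRb}), and the restart argument in Lemma~\ref{lem:bench} is standard for min-plus recursions \cite{BCOQ}. To our knowledge, the new steps are Lemmas~\ref{lem:sales} and~\ref{lem:excess}. The first shows that the derivative satisfies a subgradient inequality with no error term, even while the level moves in every step. The second bounds the stock above the target without any lower bound on demand.

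\section{Cumulative formulation and some key technical results}\label{sec:technical}

Throughout, write
\[
m=L+1,\qquad M=\max(h,p),\qquad c=hm+p\le2mM .
\]
For any policy, let $O_t=\sum_{s\le t}o_s$ and $Y_t=\sum_{s\le t}y_s$ be the cumulative orders and sales, both zero for $t\le0$. The \emph{position} $P_t$ is the stock on hand or on order just after the order in step $t$. Thus
\[
P_t=O_t-Y_{t-1},\qquad I_t=O_{t-L}-Y_{t-1}.
\]
In particular $Y_t=0$ for $t\le L$. A base-stock policy has $P^x_t=x$ for all $t\ge1$.

Call step $t$ a \emph{stockout} if $y_t=I_t$. In every other step $y_t=d_t$. For $t\ge m$ the leftover stock is $I_t-y_t=P_{t-L}-(Y_t-Y_{t-m})$, so
\begin{equation}\label{eq:window}
Y_t-Y_{t-m}\le P_{t-L},\quad\text{with equality if $t$ is a stockout.}
\end{equation}

\subsection{Cost in terms of position and sales}

The \emph{pseudo-cost} of step $t$ is $C_t=\tc_t-pd_t=h(I_t-y_t)-py_t$. The subtracted term is the same for all policies.

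\begin{lemma}[Cost identity]\label{lem:cost}
For any policy with $P_T\le U$,
\[
\sum_{t=1}^TC_t=h\sum_{t=1}^TP_t-cY_T-hb,\qquad\text{where }0\le b\le\min(L,T)\,U .
\]
\end{lemma}
\begin{proof}
We have $I_t-y_t=P_t-y_t-(O_t-O_{t-L})$. Summing over $t$ gives the identity with $b=\sum_{t=T-L+1}^T(O_t-Y_T)$. Each term of $b$ is at least $O_{T-L}-Y_T\ge0$ and at most $P_T\le U$. Terms with $t\le0$ vanish.
\end{proof}

\subsection{Finite horizon cost of a base-stock policy}

The next lemma is needed only to pass from part (a) of Theorem~\ref{thm:main} to part (b).

\begin{lemma}[Benchmark lemma]\label{lem:bench}
For every $x\in[0,U]$, we have $\Ex\big[\sum_{t=1}^T\tc^x_t\big]\le T\lambda^x+2R$.
\end{lemma}
\begin{proof}
By \eqref{eq:window},
\begin{equation}\label{eq:rec}
Y^x_t=\min\big(Y^x_{t-1}+d_t,\;Y^x_{t-m}+x\big)\qquad(t\ge m).
\end{equation}
Fix $s\ge0$. Let $\tilde Y_j$ be the cumulative sales of a copy of the policy that starts empty and faces $d_{s+1},d_{s+2},\dots$. Then
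\[
\tilde Y_j\le Y^x_{s+j}-Y^x_s\le\tilde Y_j+x\qquad(j\ge0).
\]
For $j<m$ this holds because $\tilde Y_j=0$ and $Y^x_{s+m}-Y^x_s\le x$. For $j\ge m$ it follows by induction, since $\tilde Y_j$ and $Y^x_{s+j}-Y^x_s$ obey the same recursion \eqref{eq:rec}.

Apply this to consecutive blocks of $n$ steps. By the strong law of large numbers, almost surely all limit points of $Y^x_t/t$ lie between $\Ex[Y^x_n]/n$ and $(\Ex[Y^x_n]+x)/n$. As $n$ is arbitrary, $Y^x_t/t$ converges almost surely to a constant $\rho$. Taking $n=T$, and noting that $\rho\le x/m$ by \eqref{eq:window}, we get
\begin{equation}\label{eq:rate}
T\rho-\Ex[Y^x_T]\le x\min(1,T/m)\le U\sqrt{T/m}.
\end{equation}
Lemma~\ref{lem:cost} gives both $\lambda^x=hx+p\mu-c\rho$ and $\Ex[\sum_{t\le T}\tc^x_t]\le T(hx+p\mu)-c\,\Ex[Y^x_T]$. The claim follows because $cU\sqrt{T/m}\le2R$.
\end{proof}

\section{Algorithm design}\label{sec:algo}

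\mypara{Challenges and main ideas.} By Lemma~\ref{lem:cost}, each unit of position costs $h$ per step and each unit sold earns $c$. The learner must therefore judge how many more sales a slightly higher level would bring. Picture one small extra unit in the system. It waits on the shelf until a stockout, when it is sold. Its replacement reaches the shelf $L+1$ steps later, so it misses any stockouts in between. The algorithm \emph{marks} the stockouts at which this unit would be sold. It then treats $h-c$ as the gradient at marked steps, and $h$ as the gradient at all other steps.

\mypara{Algorithm description.} Algorithm~\ref{alg} keeps a target level $z_t$ and orders up to it whenever it can. Below, $\Pi$ is the projection onto $[0,U]$.

\begin{algorithm}[ht]
\caption{Gradient descent on marked stockouts}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} $U$, $L$, $T$, $h$, $p$.
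\STATE \textbf{Initialize:} $z_1=0$ and $\eta=U/(5M\sqrt{mT\ell})$.
\FOR{$t=1,\dots,T$}
\STATE Order $o_t=(z_t-\inv_t-\sum_{i=1}^Lo_{t-i})^+$ and observe the sales $y_t$.
\STATE Mark step $t$ if $t>L$, $y_t=I_t$, and none of the previous $L$ steps is marked.
\STATE Set $\xi_t=1$ if $t$ is marked, and $\xi_t=0$ otherwise.
\STATE Set $g_t=h-c\,\xi_t$ and $z_{t+1}=\Pi(z_t-\eta g_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The ordering rule gives $P_1=z_1=0$ and $P_t=\max(z_t,P_{t-1}-y_{t-1})$. Hence
\begin{equation}\label{eq:pos}
z_t\le P_t\le\max_{s\le t}z_s\le U,\qquad\text{and}\qquad o_t=0\text{ whenever }P_t>z_t .
\end{equation}
Marks are at least $m$ steps apart and none comes before step $m$, so there are at most $T/m$ of them. The target can rise only at a mark, and it falls by at most $\eta h$ per step.

\section{Regret Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:reg}

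We bound the algorithm's shortfall in sales, then its excess stock $P_t-z_t$, and insert both bounds into Lemma~\ref{lem:cost}.

\subsection{Bounding the shortfall in sales}

\begin{lemma}[Sales lemma]\label{lem:sales}
For every demand sequence, every $x\ge0$ and $0\le t\le T$,
\[
Y^x_t-Y_t\le\sum_{s=1}^t\xi_s(x-z_s).
\]
\end{lemma}
\begin{proof}
We use induction on $t$. Both sides vanish for $t\le L$, so let $t>L$.

If $t$ is not a stockout, then $\xi_t=0$ and $y_t=d_t\ge y^x_t$. The claim follows from the case $t-1$.

If $t$ is a stockout, the marking rule puts exactly one mark $s$ in $[t-L,t]$. The target does not rise between $t-L$ and $s$, so $P_{t-L}\ge z_{t-L}\ge z_s$. By \eqref{eq:window}, the algorithm sells at least $z_s$ during $[t-L,t]$, and the base-stock policy sells at most $x$. Hence
\[
Y^x_t-Y_t\le Y^x_{t-m}-Y_{t-m}+(x-z_s),
\]
and the claim follows from the case $t-m$.
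\end{proof}

\subsection{Bounding the excess stock}

The idea is to find a quantity $u$, used only in the analysis, with two properties. Demand accumulates $u$ units slowly enough that the target never climbs far above $u$. It also does so quickly enough that $u$ units are sold before the target can fall far.

\begin{lemma}[Excess lemma]\label{lem:excess}
Let $h>0$. With probability at least $1-\frac1{2T}$, we have $P_t-z_t\le5\eta c\ell$ for all $t\le T$.
\end{lemma}
\begin{proof}
Put $q=h/(2c)$. The function $v\mapsto\Ex[\min(d_1/v,1)]$ is continuous on $(0,\infty)$ and tends to $0$ as $v\to\infty$. Let $u$ be the least $v\ge\eta c$ at which it is at most $q$. If $u>\eta c$, its value at $u$ is exactly $q$. For an interval $J$ of steps, let
\[
\Phi(J)=\sum_{t\in J}\min(d_t/u,1).
\]
Note that $\Phi(J)\ge1$ if and only if the total demand in $J$ is at least $u$.

For $\phi\in[0,1]$ we have $e^\phi\le1+2\phi$ and $e^{-\phi}\le1-\phi/2$. By independence, $\Ex[e^{\Phi(J)}]\le e^{2q|J|}$, and if $u>\eta c$ then also $\Ex[e^{-\Phi(J)}]\le e^{-q|J|/2}$. By Markov's inequality, each of
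\begin{align}
\Phi(J)&\le2q|J|+\ell-1,\label{eq:up}\\
\Phi(J)&\ge q|J|/2-\ell+1\qquad(\text{when }u>\eta c)\label{eq:low}
\end{align}
fails with probability at most $e^{1-\ell}=1/(4T^3)$. There are at most $T^2$ intervals $J\subseteq[1,T]$. So with probability at least $1-\frac1{2T}$ both bounds hold for all of them, which we now assume.

\emph{Step 1: $z_t\le u+\eta c\ell$ for all $t\le T$.} Suppose $z_t>u$. Let $s<t$ be the last step with $z_s\le u$, and let $K$ be the number of marks in $J=[s,t-1]$. Every mark $r\in J$ except the first has $r-L>s$. By \eqref{eq:window}, the sales in $[r-L,r]$ then equal $P_{r-L}\ge z_{r-L}>u$, so $\Phi([r-L,r])\ge1$. These windows are disjoint subsets of $J$, and \eqref{eq:up} gives
\[
K\le1+\Phi(J)\le h|J|/c+\ell .
\]
The targets $z_{s+1},\dots,z_t$ are positive, so the projection raised none of them. Therefore $z_t\le z_s+\eta(cK-h|J|)\le u+\eta c\ell$.

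\emph{Step 2: the excess.} If $u=\eta c$, then Step 1 and \eqref{eq:pos} give $P_t\le2\eta c\ell$, and we are done. So let $u>\eta c$, and let $s\le t$ be the last step with $P_s=z_s$. Nothing is ordered in steps $s+1,\dots,t$, so $P_t\le z_s$. If $t-s\le L+2\ell/q$, then
\[
P_t-z_t\le z_s-z_t\le\eta h(t-s)\le\eta(hL+4c\ell)\le5\eta c\ell .
\]
Otherwise $J=[s+L,t-1]$ has more than $2\ell/q$ steps, and by \eqref{eq:low} its total demand is at least $u$. Throughout $J$ all orders have arrived, so the whole position is on hand to meet this demand. Hence $P_t\le(z_s-u)^+\le\eta c\ell$, by Step 1.
\end{proof}

\subsection{Combining the bounds}

Fix any $x\in[0,U]$. Apply Lemma~\ref{lem:cost} to both policies, using $h\min(L,T)U\le R$, and then apply Lemma~\ref{lem:sales}:
\begin{align}
\sum_{t=1}^T(\tc_t-\tc^x_t)&\le h\sum_{t=1}^T(P_t-x)+c\,(Y^x_T-Y_T)+R\notag\\
&\le\sum_{t=1}^Tg_t(z_t-x)+h\sum_{t=1}^T(P_t-z_t)+R.\label{eq:split}
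\end{align}
The step size was chosen so that $U^2/\eta=5R$ and $\eta mM^2T\ell=R/5$.

Consider the first sum in \eqref{eq:split}. Projection does not increase the distance to $x$, so
\[
(z_{t+1}-x)^2\le(z_t-x)^2-2\eta g_t(z_t-x)+\eta^2g_t^2 .
\]
Since there are at most $T/m$ marks, $\sum_tg_t^2\le h^2T+c^2T/m\le5mM^2T$. Summing over $t$ gives
\[
\sum_{t=1}^Tg_t(z_t-x)\le\frac{U^2}{2\eta}+\frac52\,\eta mM^2T\le3R .
\]

The second term in \eqref{eq:split} is zero if $h=0$. Otherwise, on the event of Lemma~\ref{lem:excess}, it is at most $5\eta hc\ell T\le10\eta mM^2T\ell=2R$. That event does not depend on $x$. The right side of \eqref{eq:split} is thus at most $6R$ for all $x$, which proves (a).

On every sample path, $\tc_t-\tc^x_t\le M|I_t-I^x_t|\le MU$. The event on which (a) fails therefore adds at most $MUT/(2T)\le R$ to the expectation, and $\Ex[\sum_t(\tc_t-\tc^x_t)]\le7R$. Adding Lemma~\ref{lem:bench} gives $\Ex[\sum_t\tc_t]\le T\lambda^x+9R$ for every $x\in[0,U]$. This proves (b), and with it Theorem~\ref{thm:AJ}. \qed

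\section{Conclusions}\label{sec:conc}

The regret bound of Agrawal and Jia follows from flow balance, an induction over stockouts, and the basic inequality of gradient descent. The comparison \eqref{eq:split} holds for arbitrary demand sequences. Independence enters only in bounding the excess stock and in passing to the long-run benchmark, so those are the two steps to revisit for dependent demand. The order $\sqrt T$ cannot be improved \cite{ZCS}. We do not know whether the factor $\sqrt{L+1}$ is necessary.

\appendix

\section{Concentration bound for Remark~\ref{rem:prob}}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. The long-run pseudo-cost of level $x$ is $\lambda^x-p\mu$. We show that for any fixed $x\in[0,U]$, in particular the best one, with probability at least $1-1/T$,
\begin{equation}\label{eq:hp}
\sum_{t=1}^TC_t-T(\lambda^x-p\mu)\le10R .
\end{equation}
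We use McDiarmid's inequality \cite{McD}: if $f$ is a function of $n$ independent random elements, and changing any one of them changes $f$ by at most $\beta$, then $\Pr(f\le\Ex[f]-\epsilon)\le\exp(-2\epsilon^2/(n\beta^2))$ for all $\epsilon>0$.

Group the demands into consecutive blocks of $m$ steps. Changing the block $s+1,\dots,s+m$ leaves $Y^x_s$ unchanged, and $Y^x_{s+1},\dots,Y^x_{s+m}$ always lie in $[Y^x_s,Y^x_s+x]$. So these $m$ values change by at most $x\le U$, and by \eqref{eq:rec} so do all later ones. If $T\ge m$ there are at most $2T/m$ blocks. Hence
\[
Y^x_T\ge\Ex[Y^x_T]-U\sqrt{\ell T/m}
\]
except with probability at most $e^{-\ell}\le\frac1{2T}$. If $T<m$ the same inequality holds because $Y^x_T=0$. On this event, Lemma~\ref{lem:cost} and \eqref{eq:rate} give
\[
\sum_{t=1}^TC^x_t\le Thx-cY^x_T\le T(hx-c\rho)+2cU\sqrt{\ell T/m}\le T(\lambda^x-p\mu)+4R .
\]
Adding Theorem~\ref{thm:main}(a) proves \eqref{eq:hp}.

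\end{document}
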